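# CAUSAL DISCOVERY WITH A PROXY READ TWICE: CERTIFYING THE DISCRETIZATION ERROR FROM DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Proxy variables can separate causation from the bias of a hidden confounder or mediator. For a continuous hidden variable, existing nonparametric methods assume that the proxy is complete, and they incur a discretization or regularization error that cannot be observed. We show that the data can certify both completeness and a small discretization error. This requires two readings of the proxy, a smoothness bound on the responses, and a sign condition: no discretized transition matrix from the hidden variable to the proxy has a negative determinant. Our main result is a rigidity theorem. If a complete, nondegenerate model generates the data, then every model in this class that fits the data is complete and gives the same causal conclusions. We obtain a test of the causal null that is valid at every sample size, even for incomplete or useless proxies, and consistent against every complete, nondegenerate alternative. We also obtain finite-sample confidence intervals that shrink to the causal effect. The consistency guarantee is impossible with one reading. It is also impossible if the sign condition stops at any finite number of bins, even when completeness and a bridge function are assumed.

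## 1 INTRODUCTION

An association between a treatment $X$ and an outcome $Y$ may be due to an unobserved confounder or mediator $U$. Deciding whether there is a direct edge amounts to testing
$$\mathbb H_0: X\perp\!\!\!\perp Y\mid U .$$
Miao et al. (2018) tested this hypothesis for discrete variables using proxies of $U$. The paper *Causal Discovery with Unobserved Variables: A Proxy Variable Approach* (Anonymous; see also its later version, Liu et al., 2024) treated continuous variables by discretizing a proxy $W$. It identified the discretization error as the main obstacle.

That analysis is a limit in which the bins of $U$ become small. The analyst cannot see these bins. The error is also multiplied by the inverse of an unobserved transition matrix. A rejection can therefore always be blamed on a proxy that did not resolve $U$. This raises the question of *whether the data can show that a proxy has resolved a continuous hidden variable*.

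**Example 1.1.** Let $X$ be a drug dose, $Y$ a clinical outcome and $U$ the severity of illness. A vital sign is recorded twice before treatment. Suppose that dose and outcome remain associated after proxy adjustment. A skeptic replies that the vital sign misses some variation in severity, and that this variation explains the association. Assuming completeness excludes the objection by hypothesis. We would like to refute it with data.

We show that this is possible under a variant of the invertibility condition used for discretization. We require the determinants of all discretized transition matrices to be *nonnegative*. This is total positivity (Karlin, 1968). It places no lower bound on the strength of the proxy, since pure noise satisfies it. However, it forces any loss of information to take a form that the data can rule out.

The paper makes three contributions.

1. We prove a rigidity theorem under which completeness and the causal null are determined by the observed law (Thm. 4.6). It rests on an inequality for totally positive matrices whose constant does not depend on the number of bins (Thm. 4.5).
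2. We construct a consistent test with finite-sample validity. We also give shrinking confidence bounds for the discretization error and the causal effect, and an extension to several hidden variables (Sec. 4.3).
3. We show that neither the second reading nor the unbounded order of the sign condition can be dropped (Sec. 5).

## 2 RELATED WORKS

**Proximal causal discovery.** Kuroki & Pearl (2014) and Miao et al. (2018) developed identification from proxies with unknown error mechanisms. Liu et al. (2024) and Wu et al. (2025) give asymptotic tests for continuous variables. They assume completeness, and their power results concern alternatives for which an integral equation has no solution. Vollmer et al. (2026) identify effects from one proxy whose mechanism is known and complete. Our test needs a second reading, but its level requires neither completeness nor a solution to an integral equation.

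**Repeated measurements and completeness.** Hu & Schennach (2008) study identification from conditionally independent measurements, with injectivity imposed on every candidate model. Our uniqueness statement includes candidates that are not injective. Vandermeulen & Scott (2019) prove uniqueness against unrestricted rivals for finite mixtures observed in groups. Canay et al. (2013) show that completeness is untestable without further restrictions. In instrumental regression, where the operator links observed variables, Freyberger (2017) tests whether the identified set is small. Here one side of the operator is hidden.

**Uniformly valid inference.** Conditional independence cannot be tested without restrictions, even when $U$ is observed (Shah & Peters, 2020). Smoothness restores testability in that case (Neykov et al., 2021). Smucler et al. (2025) show that Wald intervals for proximal effects are not uniformly valid, and leave open the construction of valid confidence sets for non-discrete variables. We give such sets in a shape-restricted model. Our last step, inversion of a Kolmogorov band, is classical (see Donoho, 1988).

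**Markov systems.** Borwein & Erdélyi (1995) proved that a smooth Markov system is dense in $C[a,b]$ exactly when it has no bounded Bernstein inequality on any subinterval. Their dichotomy is the idea behind our local compactness argument. Thm. 4.5 is a weighted, dual version that allows $L^2$ norms and discontinuous or degenerate kernels.

## 3 PRELIMINARY

**Problem setup.** Let $V=(X,Y)\in\mathbb R^d$. We observe $n$ independent copies of $(V,W,W')$. Given $U$, the real readings $W,W'$ are i.i.d. and independent of $V$. Every real random variable is a nondecreasing function of a uniform one, so we take $U$ uniform on $(0,1)$.

A *model* is a pair $M=(A,R)$ of Markov kernels. Here $A_u$ is the law of a reading and $R_u$ is the law of $V$, given $U=u$. The observed law is
$$\mathcal P_M=\int_0^1R_u\otimes A_u\otimes A_u\,du,$$
with distribution function $F_M$. The null says that $R_u$ is the product of its $X$- and $Y$-marginals for almost every $u$. This covers both confounding and mediation.

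**Notations.** Norms and inner products without subscripts are those of $L^2=L^2(0,1)$. We write $A\varphi(u)=\int\varphi\,dA_u$ and $R\chi(u)=\int\chi\,dR_u$, and set
$$a_w(u)=pr(W\le w\mid u),\qquad r_v(u)=pr(V\le v\mid u).$$
A *step function* is constant on each member of a finite partition of $\mathbb R$ into intervals. Let $\mathcal A=\{A\varphi:\varphi\text{ is a step function}\}$, and let $\overline{\mathcal A}$ be its closure in $L^2$. The model is *complete* if $\overline{\mathcal A}=L^2$. Equivalently, $E[z(U)\mid W]=0$ implies $z=0$ for $z\in L^2$.

We write $\bigvee_Jf$ for the essential variation of $f$ on $J$, and omit $J$ when it is the whole domain. A matrix is *totally nonnegative* if all its minors are nonnegative, and *strictly totally positive* if all are positive.

**Why completeness is not enough.** A test that is valid for a set of laws is also valid for their limits in total variation. Limits of complete models need not be complete. To obtain power, we must therefore exclude incomplete explanations of the data as well.

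## 4 METHODOLOGY

Sec. 4.1 expresses the discretization error as a distance. Sec. 4.2 shows that the observed law can force this distance to vanish as the bins are refined. Sec. 4.3 derives the statistical procedures. Proofs are in the appendix.

### 4.1 MEASURING THE DISCRETIZATION ERROR

**Assumption 4.1** (Bounded variation). For a given $L<\infty$, we have $\bigvee r_v\le L$ for every $v$.

This holds if the law of $V$ is Lipschitz in total variation over a bounded latent range, which is the kind of smoothness used by Liu et al. (2024). It holds with $L=1$ if every $r_v$ is monotone.

For an interval partition $\pi=\{C_1,\dots,C_K\}$ of $\mathbb R$, let $\mathcal A_\pi$ be the span of the functions $A1_{C_k}$. Define
$$\delta_\pi(M)=\sup_{0\le t\le1}\operatorname{dist}\big(1_{(t,1)},\mathcal A_\pi\big).$$
This measures how well the bins of $W$ can reproduce a bin of $U$.

**Proposition 4.2.** *Suppose Asm. 4.1 holds.*

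*(a) Under $\mathbb H_0$, for each $y$ there is $h\in\mathbb R^K$ with*
$$E\Big\{pr(Y\le y\mid X)-\sum_kh_k\,pr(W\in C_k\mid X)\Big\}^2\le L^2\delta_\pi^2 .$$

*(b) Put $G_{kl}=pr(W\in C_k,W'\in C_l)$, $p_k=pr(X\le x,W\in C_k)$ and $q_k=pr(Y\le y,W\in C_k)$. With $G^+$ the pseudoinverse,*
$$\Big|E\operatorname{Cov}(1_{X\le x},1_{Y\le y}\mid U)-\big\{pr(X\le x,Y\le y)-p^TG^+q\big\}\Big|\le L^2\delta_\pi^2 .$$

Part (a) is the linear relation behind the test of Miao et al. (2018), with an explicit error. The difficulty is that $\delta_\pi$ involves $U$.

### 4.2 CERTIFYING THAT THE ERROR VANISHES

**Assumption 4.3** (Sign-consistent discretization). For every $K$, all intervals $B_1<\dots<B_K$ in $(0,1)$ and all intervals $C_1<\dots<C_K$ in $\mathbb R$,
$$\det\big[pr(U\in B_j,W\in C_k)\big]_{j,k=1}^K\ge0 .$$

The intervals need not cover the range. For continuous variables, if these matrices are always invertible, then by continuity their determinants have a sign that depends only on $K$. Asm. 4.3 takes this sign to be positive and also permits singular matrices.

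Let $\mathcal M_L$ be the set of models satisfying Asms. 4.1 and 4.3. Let $\mathcal N_L\subset\mathcal M_L$ consist of those satisfying $\mathbb H_0$. The following conditions are used for identification and power, and never for validity.

**Definition 4.4.** A model is *curved* if, for any laws $Q_0,Q_1$, the set
$$\{u:R_u=(1-\tau)Q_0+\tau Q_1\text{ for some }\tau\in\mathbb R\}$$
has measure zero. It is *regular* if it is complete and curved. It is *separating* if $u\mapsto R_u$ is one-to-one outside a null set.

Our main tool says that a function $z$ which the proxy cannot see limits the variation of every function which it can see.

**Theorem 4.5** (Variation inequality). *Suppose Asm. 4.3 holds. Let $z\in L^2$ be orthogonal to $\mathcal A$, and let $g=A\omega$ for a strictly positive step function $\omega$. For every $f\in\mathcal A$ and every $J=(s,t)\subset(0,1)$,*
$$\Big(\Big|\int_t^1zg\Big|-\int_J|zg|\Big)\,\bigvee_J\frac fg\ \le\ \int_0^1|zf| .\tag{1}$$

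It follows that an incomplete proxy has an interval of $U$ inside which its resolution is limited. On that interval, the two readings see the responses, up to a compact operator, only through their values at the two endpoints. Two values span a line, which is incompatible with curvature. This leads to the main result.

**Theorem 4.6** (Rigidity). *Let $M^*$ be any regular model, and let $M\in\mathcal M_L$ satisfy $\mathcal P_M=\mathcal P_{M^*}$. Then:*

*(a) $M$ is complete.*

*(b) The random measures $R_U$ and $R^*_U$ have the same law. In particular, $M$ satisfies $\mathbb H_0$ if and only if $M^*$ does.*

*(c) If $M^*$ is also separating and satisfies Asm. 4.3, then $A_u=A_u^*$ and $R_u=R_u^*$ for almost every $u$.*

The conditions cover many additive noise models. Recall that a density $f$ is a *Pólya frequency density* if $[f(w_k-s_j)]$ is totally nonnegative for all increasing sequences $(s_j)$ and $(w_k)$. Examples are the Gaussian, logistic, Laplace and exponential densities (Karlin, 1968).

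**Proposition 4.7** (Additive noise models). *Let $S$ be an atomless real hidden variable, and let $U$ be its quantile rank. Suppose*
$$W=m(S)+\varepsilon,\quad W'=m(S)+\varepsilon',\quad X=h(S)+N,\quad Y=g(X,S)+E,$$
*where $S,\varepsilon,\varepsilon',N,E$ are independent.*

1. *If $m$ is strictly increasing and $\varepsilon,\varepsilon'$ share a Pólya frequency density, then Asm. 4.3 holds and the model is complete.*
2. *If $h(S)$ is atomless, the model is curved. If $h$ is one-to-one, it is separating.*
3. *Suppose $S$ lies in an interval of length $\ell$, the maps $h$ and $g(x,\cdot)$ are $L_h$- and $L_g$-Lipschitz, and $N,E$ have densities of bounded variation. Then Asm. 4.1 holds with $L=\frac\ell2(L_h\bigvee f_N+L_g\bigvee f_E)$.*

Regularity thus places no condition on the effect of $X$ on $Y$. Our procedures do not use additivity, the link $m$ or the noise law.

### 4.3 HYPOTHESIS TEST WITH FINITE-SAMPLE VALIDITY

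Let $\hat F_n$ be the empirical distribution function of $(V,W,W')$. For $\alpha\in(0,1)$, define
$$T_n=\inf_{M\in\mathcal N_L}\|\hat F_n-F_M\|_\infty,\qquad\rho_n=\sqrt{\frac{32}n\log\frac{8(n+1)^{d+2}}\alpha}.$$
We reject $\mathbb H_0$ when $T_n>\rho_n$.

**Theorem 4.8** (Validity and consistency). *For every $n$ and every model in $\mathcal N_L$, the rejection probability is at most $\alpha$. For every regular $M^*$ that violates $\mathbb H_0$,*
$$\Delta:=\inf_{M\in\mathcal N_L}\|F_M-F_{M^*}\|_\infty>0 .$$
*Once $\rho_n\le\Delta/2$, the type-II error at $M^*$ is at most $8(n+1)^{d+2}e^{-n\Delta^2/128}$.*

The same construction certifies the discretization error. Let
$$\mathcal C_n=\{M\in\mathcal M_L:\|\hat F_n-F_M\|_\infty\le\rho_n\}.$$

**Theorem 4.9** (Confidence bounds). *If the true model $M^*$ lies in $\mathcal M_L$, then $M^*\in\mathcal C_n$ with probability at least $1-\alpha$ for every $n$. If $M^*$ is also regular, the following hold almost surely.*

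*(a) For any nested finite interval partitions $\pi_n$ that together generate the Borel sets, and any $\eta>0$, eventually $\delta_{\pi_n}(M)<\eta$ for all $M\in\mathcal C_n$.*

*(b) For every bounded functional $\Psi$ that is upper semicontinuous under weak convergence,*
$$\limsup_n\sup_{M\in\mathcal C_n}\int\Psi(R_u)\,du\le\int\Psi(R^*_u)\,du .$$

Thus $\sup_{\mathcal C_n}\delta_\pi$ is an upper confidence bound for the discretization error, simultaneously over all $\pi$. It tends to zero with no constraint linking the number of bins to $n$.

Next let $X\in\{0,1\}$ and $Y\in[0,1]$, and restrict all models to these ranges. Define $\Psi^+(Q)$ and $\Psi^-(Q)$ as the largest and smallest values of $E_Q(Y\mid X=1)-E_Q(Y\mid X=0)$, where an undefined conditional mean ranges over $[0,1]$.

**Corollary 4.10** (Causal effects). *Suppose $M^*\in\mathcal M_L$ and $U$ is a sufficient confounder. For every $n$, the interval*
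$$\Big[\inf_{\mathcal C_n}\int\Psi^-(R_u)\,du,\ \ \sup_{\mathcal C_n}\int\Psi^+(R_u)\,du\Big]$$
*covers the average causal effect with probability at least $1-\alpha$. If $M^*$ is regular and $0<pr(X=1\mid U)<1$, then almost surely the interval is eventually contained in any neighborhood of that effect.*

Finally, consider hidden variables $U_1,\dots,U_p$ with uniform marginals and arbitrary dependence. Let $\Pi$ be their joint law with $V$. Given all these variables, the $2p$ readings are independent, with $W_i,W_i'\sim A^i_{U_i}$. Call the system *admissible* if each marginal model for $(U_i,V,W_i,W_i')$ lies in $\mathcal M_L$.

**Corollary 4.11** (Several hidden variables). *Every weakly closed hypothesis about $\Pi$ has a test of level $\alpha$ over admissible systems at every sample size. This test is consistent against every admissible alternative whose $p$ marginal models are regular and separating.*

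*Remark 4.12.* The statistic $T_n$ depends only on ranks. It can be approximated within $(L+2)/J$ by a finite polynomial program with $J$ latent states. Thm. 4.8 also holds with Asm. 4.1 imposed on $Y$ alone, for complete alternatives in which the law of $Y$ given $U$ is curved. See Appx. B.4.

## 5 COUNTEREXAMPLES

One might hope to replace Asm. 4.3 by a monotone likelihood ratio, which is the case $K=2$, together with the usual proximal assumptions. No finite order suffices.

**Proposition 5.1.** *Fix $K_0\ge1$. There are a regular $M^*\in\mathcal M_2$ with binary $X,Y$ that violates $\mathbb H_0$, and null models $M_N$ with $\mathcal P_{M_N}\to\mathcal P_{M^*}$ in total variation, such that each $M_N$:*

1. *is complete;*
2. *has a bounded bridge function $h$, meaning that $E[h(W)\mid U]=pr(Y=1\mid U)$;*
3. *satisfies Asm. 4.1 with $L=2$, and Asm. 4.3 for all $K\le K_0$.*

*Hence, at every sample size, a test of level $\alpha$ over such null models has power at most $\alpha$ at $M^*$.*

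The second reading is also needed. The next example is the familiar ambiguity of a one-factor model with three indicators. Wu et al. (2025) describe a related failure.

**Proposition 5.2.** *There are two regular models in $\mathcal M_1$ with the same law of $(X,Y,W)$, exactly one of which satisfies $\mathbb H_0$.*

## 6 CONCLUSION

With two readings and sign-consistent discretization, the data can certify that a proxy resolves a continuous hidden variable. This gives causal tests and confidence intervals whose validity does not depend on the strength of the proxy.

**Limitation and future work.** The readings must share one mechanism and be independent of $(X,Y)$ given $U$. In particular, we exclude the edge $W\to Y$ that earlier tests allow. The bound $L$ must be specified, and Asm. 4.3 excludes some noise laws, such as the uniform law. The gap $\Delta$ comes from compactness, so we give no rate in terms of proxy strength. We do not claim an efficient algorithm, and we report no experiments. The case of two proxies with different totally positive kernels is left open.

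---

# APPENDIX

## A CERTIFYING THE DISCRETIZATION ERROR

We use three classical facts (Karlin, 1968; Pinkus, 2010).

- Fekete's criterion: a matrix is strictly totally positive if all its minors with consecutive rows and consecutive columns are positive.
- The matrix $[\theta^{(i-j)^2}]$ is strictly totally positive for $0<\theta<1$.
- The characteristic function of a Pólya frequency density has no real zeros.

### A.1 PROOF OF PROP. 4.2

A function $r$ of bounded variation equals a constant plus $\int1_{(t,1)}\,dr(t)$ almost everywhere. Let $P$ be the orthogonal projection onto $\mathcal A_\pi$, which contains the constants. Then $\|r-Pr\|\le\delta_\pi\bigvee r$.

Put $e(u)=pr(X\le x\mid u)$ and $m(u)=pr(Y\le y\mid u)$. Both are limits of functions $r_v$, so both have variation at most $L$.

For (a), write $Pm=\sum_kh_kA1_{C_k}$. The expression in braces equals $E[(m-Pm)(U)\mid X]$, and Jensen's inequality applies.

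For (b), we have $p^TG^+q=\langle Pe,Pm\rangle$. The error is therefore $|\langle e-Pe,m-Pm\rangle|\le L^2\delta_\pi^2$. ∎

### A.2 PROOF OF THM. 4.5

We first prove the inequality for matrices.

**Lemma A.1.** *Let $B$ be a totally nonnegative $N\times K$ matrix of rank $K<N$ whose rows sum to one. Let $f$ lie in its column space, and let $z^TB=0$. For $1\le p<q\le N$,*
$$\Big(\sum_{i\ge q}z_i-\sum_{p<i<q}|z_i|\Big)\sum_{i=p}^{q-1}|f_{i+1}-f_i|\le\sum_i|z_if_i| .\tag{2}$$

*Proof.* If $K=1$, then $f$ is constant. Assume $K\ge2$.

*Step 1: reduction to strict positivity.* Multiply $B$ on the left by $[\theta^{(i-j)^2}]$, with its rows normalized to sum to one. By Cauchy–Binet and full column rank, the product is strictly totally positive. It tends to $B$ as $\theta\to0$. The projections onto the column spaces also converge, since the rank is constant. By projecting $f$ and $z$ and passing to the limit, we may assume that $B$ is strictly totally positive.

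*Step 2: increments are totally positive.* Put $S_{ik}=\sum_{l\ge k}B_{il}$. The matrix $S$ is $B$ times a nonsingular totally nonnegative matrix, so it is strictly totally positive. Its first column consists of ones. Define
$$d_i=(S_{i+1,k}-S_{ik})_{k=2}^K\in\mathbb R^{K-1}.$$
In the matrix with rows $d_i$, consider a minor with rows $i,\dots,i+m-1$. By row subtraction, it equals the minor of $S$ with rows $i,\dots,i+m$ and the first column adjoined. Fekete's criterion shows that the matrix with rows $d_i$ is strictly totally positive. Also, $f_{i+1}-f_i=d_i\cdot\xi$ for some fixed vector $\xi$.

*Step 3: reduction to minimal support.* Consider the vectors $z'$ with $z'^TB=0$ whose entries are either zero or of the same sign as the corresponding entries of $z$. They form a pointed polyhedral cone, on which both sides of (2) are linear. We may therefore assume that $z$ spans an extreme ray.

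Its support has at least $K+1$ points, since any $K$ rows of $B$ are independent. It has at most $K+1$ points. Otherwise a second, independent null vector supported there would allow perturbation in both directions. Write the support as $i_0<\dots<i_K$.

*Step 4: tail sums alternate.* Put $Z_j=\sum_{l\ge j}z_{i_l}$. Then $Z_0=Z_{K+1}=0$, since the column space contains the constants. For $1\le j\le K$, put $D_j=\sum_{i_{j-1}\le i<i_j}d_i$. Summation by parts gives
$$\sum_{j=1}^KZ_jD_j=0 .\tag{3}$$
By Step 2 and multilinearity, any $K-1$ of the $D_j$, taken in order, have positive determinant. By Cramer's rule, $Z_1,\dots,Z_K$ are nonzero and alternate in sign. Hence
$$|z_{i_j}|=|Z_j|+|Z_{j+1}|\qquad(0\le j\le K).\tag{4}$$

*Step 5: conclusion.* Let $b$ be the first factor in (2). We may assume $b>0$. For every $t$ with $p<t\le q$, we have $b\le\sum_{i\ge t}z_i$. If $p<i_j<q$ for some $j$, the choices $t=i_j$ and $t=i_j+1$ give $b\le\min(Z_j,Z_{j+1})\le0$. So no support point lies strictly between $p$ and $q$. Since $b>0$, it follows that $i_{j-1}\le p<q\le i_j$ and $b=Z_j$ for some $j\in\{1,\dots,K\}$.

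For $i_{j-1}\le i<i_j$, expand $d_i=\sum_{l\ne j}\beta_{il}D_l$. By Cramer's rule and Step 2, the sign of $\beta_{il}$ does not depend on $i$. Summing over these $i$ and comparing with (3) gives $\sum_i|\beta_{il}|=|Z_l|/|Z_j|$. Therefore
$$|Z_j|\sum_{i_{j-1}\le i<i_j}|f_{i+1}-f_i|\le\sum_{l\ne j}|Z_l|\,|f_{i_l}-f_{i_{l-1}}|\le\sum_{l=0}^K(|Z_l|+|Z_{l+1}|)\,|f_{i_l}| .$$
By (4), the last sum is $\sum_i|z_if_i|$. ∎

*Proof of Thm. 4.5.* Changing the sign of $z$ if necessary, we may assume that
$$b:=\int_t^1zg-\int_J|zg|>0,$$
since otherwise there is nothing to prove. Shrinking $J$ does not decrease $b$. By exhausting $J$ from inside, we may assume that its endpoints are dyadic.

Write $f=A\varphi$. Choose a partition $C_1<\dots<C_K$ on whose members both $\varphi$ and $\omega$ are constant, and put $b_k=A(\omega1_{C_k})/g$. These functions sum to one. Their span contains $f/g$ and is orthogonal to $zg$.

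By Asm. 4.3 and Lebesgue differentiation, $[A1_{C_k}(u_j)]$ is totally nonnegative for almost every increasing tuple $(u_j)$. The same holds for $[b_k(u_j)]$, which differs by positive row and column factors.

We may assume that the $b_k$ are linearly independent. Indeed, choose a basis of their span among the partial sums $b_1+\dots+b_k$, including the full sum. Its successive differences are sums over consecutive blocks. Merging these blocks preserves all the properties above.

Let $E_N$ denote averaging over $N$ equal cells, where $N$ is a power of two. For large $N$, the cell averages of the $b_k$ form a matrix satisfying the hypotheses of Lemma A.1. Let $z_N$ be $E_N(zg)$ minus its projection onto the span of the $E_Nb_k$. The Gram matrices of the $E_Nb_k$ have a nonsingular limit, so $z_N\to zg$ in $L^2$.

Apply (2) with $p$ and $q$ the first and last cells of $J$. This gives
$$\Big(\int_t^1z_N-\int_J|z_N|\Big)\bigvee_JE_N(f/g)\le\int|z_N\,E_N(f/g)| .$$
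The first factor tends to $b>0$, and the right side tends to $\int|zf|$. Lower semicontinuity of variation proves (1). ∎

### A.3 PROOF OF THM. 4.6

Call $t\in[0,1]$ a *cut point* if multiplication by $1_{(t,1)}$ maps $\overline{\mathcal A}$ into itself. The cut points form a closed set containing $0$ and $1$.

**Lemma A.2.** *Suppose Asm. 4.3 holds. If a compact interval $J_0$ contains no cut point, then restriction from $\overline{\mathcal A}$ to $L^2(J_0)$ is a compact operator.*

*Proof.* Let $t\in J_0$. Every step function is a difference of strictly positive step functions. Hence there is $g=A\omega$, with $\omega>0$, such that $1_{(t,1)}g\notin\overline{\mathcal A}$. Choose $z\perp\mathcal A$ with $\int_t^1zg\ne0$.

For a small open interval $J\ni t$, the first factor in (1) is some $b>0$. Thus
$$\bigvee_J(f/g)\le\|z\|\,\|f\|/b\qquad\text{for all }f\in\mathcal A .$$
The function $g$ is bounded above and away from zero. So, for $\|f\|\le1$, the functions $f/g$ are uniformly bounded on $J$ and have uniformly bounded variation there. By Helly's selection theorem, restriction to $L^2(J)$ is compact on $\mathcal A$, and hence on $\overline{\mathcal A}$. Finitely many such intervals cover $J_0$. ∎

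*Proof of Thm. 4.6.* Let $\mathcal X$ be the span of the constant function and the indicators of lower orthants with rational corners. For $\chi\in\mathcal X$, let $D_\chi$ and $D^*_\chi$ be multiplication by $R\chi$ and $R^*\chi$. We use $\dagger$ for adjoints.

*Step 1: the two readings give an isometry.* For step functions $\varphi,\psi$, equality of the observed laws gives
$$\langle A\varphi,D_\chi A\psi\rangle=E[\varphi(W)\psi(W')\chi(V)]=\langle A^*\varphi,D^*_\chi A^*\psi\rangle .$$
Take $\chi=1$ and use completeness of $M^*$. The map $A^*\varphi\mapsto A\varphi$ is well defined and extends to an isometry $\Gamma:L^2\to L^2$ with range $\overline{\mathcal A}$. It satisfies
$$\Gamma1=1,\qquad\Gamma^\dagger D_\chi\Gamma=D^*_\chi .\tag{5}$$

*Step 2: an unresolved interval.* Suppose that $M$ is incomplete. Since $1\in\mathcal A$ and the functions $1_{(t,1)}$ span a dense subspace, some point is not a cut point. Let $I=(s,t)$ be a component of the complement of the cut points.

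Multiplication by $1_I$ is self-adjoint and preserves $\overline{\mathcal A}$. It therefore commutes with the projection $\Gamma\Gamma^\dagger$. Hence $P:=\Gamma^\dagger1_I\Gamma$ is an orthogonal projection, and (5) gives
$$PD^*_\chi=\Gamma^\dagger1_ID_\chi\Gamma=D^*_\chi P .\tag{6}$$
The function $e=P1$ is nonzero, because $\langle1,e\rangle=t-s$.

*Step 3: compactness.* By Asm. 4.1, the one-sided limits $\ell_0(\chi)=R\chi(s+)$ and $\ell_1(\chi)=R\chi(t-)$ exist. They are linear in $\chi$ and equal one at $\chi=1$.

Suppose that $\ell_0(\chi)=\ell_1(\chi)=0$. Then $1_ID_\chi\Gamma$ is the norm limit of $1_{[s+\eta,t-\eta]}D_\chi\Gamma$ as $\eta\to0$. By Lemma A.2 and (6), the operator $PD^*_\chi$ is compact and self-adjoint.

*Step 4: this operator is zero.* Otherwise it has a finite-dimensional eigenspace for a nonzero eigenvalue. The commuting self-adjoint operators $D^*_\psi$, $\psi\in\mathcal X$, preserve this eigenspace. So they have a common eigenfunction $h\ne0$. Every $R^*\psi$ is then almost everywhere constant on $\{h\ne0\}$. Rational orthants determine a law, so $R^*_u$ is constant on a set of positive measure. This contradicts curvature.

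Thus $PD^*_\chi=0$. Applying (6) to the constant function gives $(R^*\chi)\,e=0$.

*Step 5: a line of positive mass.* Apply Step 4 to a countable basis of $\ker\ell_0\cap\ker\ell_1$. For almost every $u$ with $e(u)\ne0$, the functional $\chi\mapsto R^*\chi(u)$ vanishes on this subspace. It is therefore a linear combination of $\ell_0$ and $\ell_1$. Evaluation at $\chi=1$ shows that the coefficients sum to one.

These functionals all lie on one affine line. Since $\mathcal X$ determines finite signed measures, so do the corresponding laws $R^*_u$. This again contradicts curvature, and proves (a).

*Step 6: proof of (b).* Now $\Gamma$ is unitary, so $\Gamma D^*_\chi=D_\chi\Gamma$. It follows that
$$\Gamma\prod_iR^*\chi_i=\prod_iR\chi_i\tag{7}$$
for every finite family $(\chi_i)$. Take inner products with $1=\Gamma1$. The bounded variables $R\chi(U)$ have the same joint moments as the variables $R^*\chi(U)$. They therefore have the same joint law, which proves (b).

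*Step 7: proof of (c).* Polynomials in the coordinates $Q\mapsto\int\chi\,dQ$ are dense in $L^2$ of this common law. So (7) extends to $\Gamma\{\Phi(R^*)\}=\Phi(R)$ for all bounded Borel $\Phi$.

Since $M^*$ is separating, $u=\tau(R^*_u)$ almost everywhere for some Borel $\tau$. The map $\theta(u)=\tau(R_u)$ preserves Lebesgue measure, and $\Gamma f=f\circ\theta$. Hence $A_u=A^*_{\theta(u)}$ and $R_u=R^*_{\theta(u)}$ almost everywhere.

The case $K=2$ of Asm. 4.3 makes each $a_w$ and $a^*_w$ nonincreasing outside a null set. So $m=A\arctan$ and $m^*=A^*\arctan$ are nondecreasing. If $m^*$ were constant on an interval, then $A^*_u$ would be constant there, contrary to completeness. Thus $m^*$ is strictly increasing outside a null set. Since $m=m^*\circ\theta$, the map $\theta$ is nondecreasing outside a null set. As it preserves measure, it is the identity almost everywhere. ∎

### A.4 PROOF OF PROP. 4.7

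1. Integrating the determinants of $f_\varepsilon(w-m(s))$ over the bins gives Asm. 4.3. If $E[z(U)\mid W]=0$, then $E[z(U)e^{i\lambda m(S)}]\,Ee^{i\lambda\varepsilon}=0$ for all $\lambda$. The second factor never vanishes, and $m(S)$ determines $U$. Hence $z=0$.

2. The characteristic function of $N$ is nonzero near the origin, and distinct exponentials are linearly independent on any interval. So distinct translates of the law of $N$ are linearly independent. A line of measures therefore contains $R_u$ for at most two values of $h(S)$. Both claims follow.

3. Use $\|f(\cdot-a)-f\|_1\le|a|\bigvee f$ for each factor of the conditional density of $(X,Y)$. The total variation distance between the laws at $s$ and $s'$ is at most $\frac12(L_h\bigvee f_N+L_g\bigvee f_E)|s-s'|$. Sum this bound along increasing values of $s$. ∎

## B HYPOTHESIS TEST WITH FINITE-SAMPLE VALIDITY

The Vapnik–Chervonenkis inequality for lower orthants (Devroye et al., 1996, Thm. 12.5) states that, for any distribution function $F$ on $\mathbb R^D$,
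$$pr(\|\hat F_n-F\|_\infty>t)\le8(n+1)^De^{-nt^2/32}.\tag{8}$$

**Lemma B.1.** *Suppose $M_n=(A^n,R^n)\in\mathcal M_L$ and $F_{M_n}$ converges uniformly to a distribution function $F$. Then there is $M\in\mathcal M_L$ with $F_M=F$ such that, along a subsequence, $A^n\varphi\to A\varphi$ and $r^n_v\to r_v$ in $L^2$ for all step functions $\varphi$ and all $v$. If every $M_n$ satisfies $\mathbb H_0$, so does $M$.*

*Proof.* The laws of $(U,W)$ and $(U,V)$ are tight. Pass to weak limits along a subsequence, and let $A,R$ be their conditional kernels.

If $w$ is not an atom of the limiting law of $W$, then $a^n_w\to a_w$ weakly in $L^2$. These functions are bounded and monotone, so Helly's theorem makes the convergence strong. By Asm. 4.1, the same argument applies to $r^n_v$ when no coordinate of $v$ is an atom of the corresponding marginal.

Any other half-line, open or closed, can be approximated by nested half-lines of this kind. The same is true of lower orthants, including those with infinite coordinates. For two nested sets, the $L^1$ distance between their conditional probabilities is the probability of their difference. By uniform convergence, this tends to the corresponding probability under $F$, which can be made arbitrarily small. Strong convergence therefore holds for all half-lines and orthants, and hence for all step functions.

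Asm. 4.3, Asm. 4.1 and the identities $r_{(x,y)}=r_{(x,\infty)}r_{(\infty,y)}$ all pass to such limits. Finally, $F_M(v,w,w')=\int r_va_wa_{w'}=F(v,w,w')$. ∎

### B.1 PROOF OF THM. 4.8

Under $M\in\mathcal N_L$, we have $T_n\le\|\hat F_n-F_M\|_\infty$. So (8) gives the level.

If $\Delta=0$, Lemma B.1 gives $M\in\mathcal N_L$ with $\mathcal P_M=\mathcal P_{M^*}$. This contradicts Thm. 4.6(b). Hence $\Delta>0$. Since $T_n\ge\Delta-\|\hat F_n-F_{M^*}\|_\infty$, applying (8) with $t$ increasing to $\Delta/2$ bounds the type-II error. ∎

### B.2 PROOFS OF THM. 4.9 AND COR. 4.10

Coverage follows from (8). For the remaining claims, work on the almost sure event that $\|\hat F_n-F_{M^*}\|_\infty\to0$. Any sequence $M_n\in\mathcal C_n$, with $n\to\infty$, has a subsequential limit $M$ as in Lemma B.1. Thm. 4.6 applies to this limit.

(a) Suppose that $\delta_{\pi_n}(M_n)\ge\eta$ along such a subsequence. The limit $M$ is complete, and $\|A\varphi\|^2\le E\varphi(W)^2$. Hence $\bigcup_m\mathcal A_{\pi_m}$ is dense in $L^2$.

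The set $\{1_{(t,1)}:0\le t\le1\}$ is compact. So finitely many functions $A\varphi$, with each $\varphi$ constant on the members of one $\pi_m$, approximate all its elements within $\eta/2$. Since $A^n\varphi\to A\varphi$, eventually $\delta_{\pi_n}(M_n)\le\delta_{\pi_m}(M_n)<\eta$. This is a contradiction.

(b) Along a further subsequence, $r^n_v\to r_v$ almost everywhere for all rational $v$. Thus $R^n_u\to R_u$ weakly for almost every $u$. Fatou's lemma and Thm. 4.6(b) give
$$\limsup_n\int\Psi(R^n_u)\,du\le\int\Psi(R_u)\,du=\int\Psi(R^*_u)\,du .$$
Applying this to near-maximizers proves (b).

For Cor. 4.10, adjustment for $U$ places the effect between $\int\Psi^-(R^*_u)\,du$ and $\int\Psi^+(R^*_u)\,du$. This gives coverage. The two integrals agree under overlap. Both $\Psi^+$ and $-\Psi^-$ are upper semicontinuous on laws on $\{0,1\}\times[0,1]$, so (b) gives the last claim. ∎

### B.3 PROOF OF COR. 4.11

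Define $T_n$ using the admissible systems that satisfy the hypothesis, and use $D=d+2p$ in (8). This gives the level. For consistency, it suffices to show that $\Pi_n\to\Pi^*$ weakly whenever the observed distribution functions of admissible systems converge uniformly to the true one.

By tightness, pass to a subsequence with $\Pi_n\to\Pi$. Lemma B.1 and Thm. 4.6(c) give $A^{n,i}\varphi\to A^{*i}\varphi$ in $L^2$ for each $i$. For bounded continuous $\chi$ and step functions $\varphi_i$, we then have
$$\int\chi(v)\prod_iA^{n,i}\varphi_i(u_i)\,d\Pi_n\longrightarrow\int\chi(v)\prod_iA^{*i}\varphi_i(u_i)\,d\Pi .$$
Indeed, every $u_i$-marginal is uniform, and each limiting factor can be approximated in $L^1(0,1)$ by a continuous function with the same bound.

The left side is an observed moment, so it also tends to the corresponding integral under $\Pi^*$. By completeness, we may replace the factors $A^{*i}\varphi_i$, one at a time, by arbitrary bounded functions of $u_i$. Hence $\Pi=\Pi^*$. ∎

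### B.4 DETAILS FOR REMARK 4.12

The class $\mathcal N_L$ is invariant under increasing homeomorphisms of each coordinate, with one map for both readings. So $T_n$ depends only on the coordinatewise ranks of $V$ and the pooled ranks of the readings. In particular, it is measurable.

Given $M\in\mathcal N_L$, divide $(0,1)$ into $J$ equal cells. In each cell, choose a common Lebesgue point of the $r_v$ and $a_w$ with rational indices, at which $R_u$ is a product. Freeze both kernels at these points. The new model lies in $\mathcal N_L$, as one checks at rational indices and extends by limits.

The $L^1$ changes in $r_v$ and $a_w$ are at most $L/J$ and $1/J$. So $F_M$ changes by at most $(L+2)/J$. Its distance to $\hat F_n$ depends only on the masses of the finitely many cells formed by sample values and the gaps between them. The constraints on these masses are polynomial, after adding variables for absolute values.

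Finally, suppose Asm. 4.1 is imposed on $Y$ alone. In Lemma B.1, the functions $r^n_v$ still converge weakly, while $r^n_{(\infty,y)}$ and $a^n_w$ converge strongly. This preserves the observed law and the null in the limit. Thm. 4.6(a), applied with $Y$ in place of $V$, gives completeness. Steps 1 and 6 of Appx. A.3 do not use Asm. 4.1, so conclusion (b) follows for $V$. ∎

## C COUNTEREXAMPLES

### C.1 PROOF OF PROP. 5.1

Fix disjoint nondegenerate closed intervals $I_1<\dots<I_4$ in $(0,1)$, with union $I$. Let $v_1,\dots,v_4$ be $(0,0),(0,1),(1,1),(1,0)$.

Given a positive continuous kernel $f$ on $[0,1]\times I$ and probabilities $q(s)=(q_j(s))_j$, define a model $M(f,q)$ as follows. Put $G(s)=\int_0^1f(w,s)\,dw$. The hidden variable $S$ has density proportional to $G^2$ on $I$, and $U$ is its quantile rank. Given $S=s$, each reading has density $f(\cdot,s)/G(s)$, and $V=v_j$ with probability $q_j(s)$. The observed density is proportional to
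$$\int_Iq_j(s)f(w,s)f(w',s)\,ds .\tag{9}$$

*The alternative.* Let $p_j(s)$ be the probability that two independent Bernoulli$(s)$ variables equal $v_j$. For a small $\eta>0$, put
$$c_j=(1-\eta)1_{I_j}+\eta p_j,\qquad M^*=M(e^{ws},c).$$
The kernel $e^{ws}$ is totally positive. It is complete by uniqueness of Laplace transforms.

The three nonconstant functions $r_v$ have variation at most $2(1-\eta)+\eta\le2$. On each $I_j$, the map $c$ traces an arc of a parabola, so $M^*$ is curved. Also, on $I_j$,
$$c_1c_3-c_2c_4=\pm\eta(1-\eta)p_{j'}\ne0,$$
where $v_{j'}$ is the corner opposite $v_j$. Thus $\mathbb H_0$ fails.

*A null model with the same law.* Let $T_j$ be the linear map on polynomials that sends the $k$-th orthonormal polynomial for $c_j\,ds$ on $I$ to the $k$-th orthonormal polynomial for $ds$ on $I_j$. Leading coefficients are taken positive. This map preserves degree, and
$$\int_{I_j}(T_js^k)(T_js^l)\,ds=\int_Ic_j\,s^{k+l}\,ds .\tag{10}$$
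For fixed $k$, the coefficients of $T_js^k$ tend to those of $s^k$ as $\eta\to0$, since the moments of the first weight tend to those of the second.

By (10), $T_js^k$ has norm at most one in $L^2(I_j)$. Expand it in the Legendre polynomials of $I_j$, which grow at most exponentially in the degree on compact subsets of $\mathbb C$. Cauchy's estimates then bound its derivatives of order at most $K_0$ on $[0,1]$ by $b^{k+1}$. Here $b$ is independent of $k$ and $\eta$.

Choose a smooth partition of unity $(\kappa_j)$ on $[0,1]$ with $\kappa_j=1$ on $I_j$. Put $h_k=\sum_j\kappa_jT_js^k$. For $N\le\infty$, define
$$f_N(w,s)=\sum_{k\le N}\frac{w^kh_k(s)}{k!}+\sum_{k>N}\frac{w^ks^k}{k!}.$$
By dominated convergence, $f_N\to e^{ws}$ as $\eta\to0$, together with all derivatives of order at most $K_0$ in each variable. The convergence is uniform on $[0,1]^2$ and in $N$.

For $K\le K_0$, divide $\det[f_N(w_k,s_j)]$ by the Vandermonde determinants of $(w_k)$ and $(s_j)$. The quotient is a determinant of divided differences, so it converges uniformly to the corresponding quotient for $e^{ws}$. The latter is at least $1/\prod_{k<K}k!$, which is the first term of its nonnegative Cauchy–Binet expansion. We can therefore fix $\eta$ so that every $f_N$ has positive minors of all orders up to $K_0$.

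Let $q^0_j=1_{I_j}$. By (9) and (10), the model $M(f_\infty,q^0)$ has the same observed law as $M^*$. It satisfies $\mathbb H_0$, since $V$ is a function of $S$.

*Completeness and the bridge.* Let $N$ be finite. A continuous linear functional on $C^1(I)$ that annihilates all $f_N(w,\cdot)$ annihilates $s^k$ for all $k>N$. It is therefore zero, because $0\notin I$. Division by the smooth positive function $G$ preserves density. Hence the functions $E[\varphi(W)\mid S=\cdot\,]$, with $\varphi$ a step function, are dense in $C^1(I)$. This gives completeness.

Let $e^0,m^0$ be the conditional means of $X,Y$ under $q^0$. For $N\ge3$, replace their values $0,1$ by $1/N,1-1/N$. Under the resulting product law, every $r_v$ has variation strictly below two. Approximate these two means in $C^1(I)$ by functions $e_N,m_N$ of the form $E[\varphi(W)\mid S]$. Take the errors below $1/N$, and small enough to preserve the variation bound.

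Let $q^N$ be the product law with means $e_N,m_N$. Then $M_N=M(f_N,q^N)$ is a null model with properties 1–3. Since $f_N\to f_\infty$ and $q^N\to q^0$ uniformly, (9) gives convergence in total variation. The same holds for the law of any fixed number of observations, which proves the claim about tests. ∎

### C.2 PROOF OF PROP. 5.2

In both models, $S$ is standard normal and the noises are independent centered normals. In the first model,
$$X=S+N,\qquad Y=X+S+E,\qquad W=S+\varepsilon,$$
with noise variances $1,2,1$. In the second,
$$X=\sqrt{3/2}\,S+N,\qquad Y=\sqrt6\,S+E,\qquad W=\sqrt{2/3}\,S+\varepsilon,$$
with noise variances $1/2,1,4/3$. In both, $(X,Y,W)$ is centered normal with covariance
$$\begin{pmatrix}2&3&1\\3&7&2\\1&2&2\end{pmatrix}.$$
By Prop. 4.7, both models are regular and satisfy Asm. 4.3. Every $r_v$ is monotone, so both lie in $\mathcal M_1$. Only the second satisfies $\mathbb H_0$. ∎
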